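# Exact and Approximate Causal Simulation on a Single Tape

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tape squares of a simulation model are its causal variables, so an intervention can freeze the memory it computes with. Ibeling showed that random bits make no new conditional formula satisfiable, and that every consistent finite constraint on probabilities has a model. We study how far these results extend to infinite computable specifications, for machines with one memory head and a read-once random tape. The dependence of $X_{n+1}$ on values imposed on $X_1,\dots,X_n$ must be regular if no error is allowed, but can be any decidable dependence if an arbitrarily small error is. More generally, every machine with a work tape protected from intervention can be imitated within any $\varepsilon>0$, on all counterfactuals at once. We characterize when its interventional distributions can be reproduced exactly. We also prove that, with bounded error, the equations $X_{2i}:=X_i$ require exponential expected time, while majority requires only polynomial time.

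## 1 Introduction

A program can serve as a causal model: to evaluate a conditional, one runs the program with the variables in the antecedent held fixed [7,10]. Ibeling [6] extended this approach to probabilistic Turing machines. Two facts underlie his completeness theorem. First, a conditional formula satisfied on some random tape is also satisfied by a non-probabilistic machine [6, Lemma 1]. Second, every rational distribution on finitely many satisfiable, mutually exclusive formulas is realized by some machine [6, Lemma 5].

Both facts concern finitely many interventions. One reason to use programs, however, is that a single program can describe unboundedly many variables. Uncomputable specifications of this kind are known to be unrealizable [7, Proposition 2]. For computable ones, Ibeling and Icard proved equivalences between programs and computable structural models [8,9], having given the machine a separate work tape [8, Definition 5]. In [6], scratch work is done on the memory tape, where every square is subject to intervention.

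Here we determine what that original definition can express, assuming one memory head and random bits that are read once. Neither fact above extends to computable specifications. Our results are as follows.

- **Approximation.** Any machine with a work tape can be imitated without one, under all interventions simultaneously, outside an event of probability $\varepsilon$ (Theorem 1).
- **Exactness.** We give a necessary and sufficient condition for reproducing its interventional distributions exactly (Theorem 2). For example, let $f(w)$ be the desired probability of $X_{n+1}$ when $X_1,\dots,X_n$ are held at $w$. Then $f$ is realizable iff it is lower semicomputable, its support is a regular language, and its nonzero values are at least $2^{-O(n+1)}$ (Corollary 1).
- **Separation.** Some decidable sets of conditionals hold with probability arbitrarily close to $1$, yet hold in no non-probabilistic model and in no model with probability $1$ (Corollary 2).
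- **Cost.** Making $X_{2i}$ copy $X_i$ with bounded error takes exponential expected time, and this is tight (Theorem 3). Majority takes polynomial time (Proposition 1).

Proposition 2 shows that logarithmic protected memory is necessary and sufficient for exact simulation in general. It also treats random tapes that can be rewound.

Several ingredients are classical. That a deterministic one-tape machine unable to overwrite its input accepts a regular language is a textbook exercise [14], based on Shepherdson's argument [13]. Encoding a word in the binary digits of a probability is due to Rabin [12], and recovering such digits by sampling is a familiar device (cf. [1]). Our lower bound on nonzero probabilities is analogous to the Keane–O'Brien condition for Bernoulli factories [11]. The time lower bound is a packing argument in the style of [3,12].

The closest machine model we know is the bounded-error two-way probabilistic finite automaton. Such automata recognize some nonregular languages [5], but none in polynomial expected time [3], and they cannot recognize palindromes at all [4]. Simulation models have neither limitation, because they can collect statistics on the squares an intervention leaves free.

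## 2 Simulation Models and Probing

### 2.1 Simulation Models

**Definition 1.** A *model* is a Turing machine with one head on a binary memory tape $X_1,X_2,\dots$, initially all $0$. The head starts on square $1$ and can tell when it is there. The machine also has a tape $\mathbf r\in\{0,1\}^\infty$ of fair random bits, which it reads once, in order, at most one bit per step. A *non-probabilistic model* has no random tape. A *protected model* has an additional work tape that interventions do not affect.

Whether the random tape can be rewound is not specified in [6]. Our convention corresponds to a program that calls a coin-flip primitive.

We use the language of [6]. An *intervention* $\alpha$ assigns values to finitely many memory squares, and all later writes to those squares are ignored. Running time is counted after these values have been installed. For propositional $\beta$, we write $\mathsf T,\mathbf r\models\langle\alpha\rangle\beta$ if $\mathsf T$, run under $\alpha$ with random tape $\mathbf r$, halts with a memory tape satisfying $\beta$.

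The Boolean combinations of such conditionals form the language $\mathcal L_{\text{non-prob}}$. The probability $\mathbb P_{\mathsf T}(\varphi)$ is the measure of $\{\mathbf r:\mathsf T,\mathbf r\models\varphi\}$. The probability of a *set* of formulas is the probability that all of them hold. The class $\mathcal M^\downarrow$ consists of the models that halt almost surely under every intervention.

Our examples use the following formulas. For $w\in\{0,1\}^n$, let $\alpha_w$ hold $X_1,\dots,X_n$ at $w$. Given $L\subseteq\{0,1\}^*$, put
$$
\gamma_w=\begin{cases}\langle\alpha_w\rangle X_{n+1}&\text{if }w\in L,\\ \langle\alpha_w\rangle\lnot X_{n+1}&\text{if }w\notin L,\end{cases}
\qquad\Gamma_L=\{\gamma_w:w\in\{0,1\}^*\}.
$$
Thus $\Gamma_L$ says that each variable responds to its predecessors according to $L$.

### 2.2 Blocks

Call a square *free* if $\alpha$ does not fix it. Let $\ell_1<\ell_2<\cdots$ be the indices of the free squares, and put $\ell_0=0$. The $j$th *block* $w_j$ is the possibly empty word of fixed values strictly between $\ell_{j-1}$ and $\ell_j$. Hence
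$$\ell_j=j+|w_1|+\dots+|w_j|.$$
Interventions correspond bijectively to sequences of words of which all but finitely many are empty.

The *result* of a halting run is the sequence $y$ of final values of the free squares. It contains finitely many $1$s, and together with $\alpha$ it determines the final tape. Write $\mu^{\mathsf T}_\alpha(y)$ for the probability of result $y$ under $\alpha$. The family $\mu^{\mathsf T}$ gives the *interventional distributions* of $\mathsf T$. Any missing mass is the probability of not halting.

### 2.3 Adding Probes

A *typing* $\tau$ maps each binary word to the state that a fixed deterministic finite automaton reaches on it. Fix a typing and an integer $k\ge1$. Cut each block into nonempty *chunks* of $k$ letters, the last possibly shorter.

Almost every random tape parses uniquely into *records*:
$$\mathbf r=(1^{G_1-1}0B_1)(1^{G_2-1}0B_2)\cdots.$$
Here all the $G_i$ and $B_i$ are independent, $\Pr(G_i=g)=2^{-g}$ for $g\ge1$, and the $B_i$ are fair bits. We disregard the null set of tapes that do not parse.

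**Definition 2.** A *probing algorithm* is a deterministic algorithm with private memory and three additional instructions:

- $\mathsf{Type}(j)$ returns $\tau(w_j)$.
- $\mathsf{Probe}(j)$ consumes the next record $(G,B)$. It returns $B$ and an *answer*, which is the $G$th chunk of $w_j$, or $\bot$ if there are fewer than $G$ chunks.
- $\mathsf{Output}(y)$ halts with result $y$.

**Lemma 1.** *For every probing algorithm there is a model with the same halting behavior and result, under every intervention and on every random tape that parses.*

*Proof.* As in [7], a machine can test whether a square is free by trying to toggle it and then restoring it. By skipping fixed squares, it can treat the free squares as an ordinary blank tape. It simulates the algorithm there in the usual way, consuming no random bits.

For $\mathsf{Type}(j)$ or $\mathsf{Probe}(j)$, it goes to the $j$th free square, walks left to the beginning of $w_j$, and traverses $w_j$ back to that free square. For $\mathsf{Type}$, it runs the automaton during this traversal.

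For $\mathsf{Probe}$, it reads one random bit per chunk until it reads a $0$, and remembers that chunk. If the block ends first, it remembers $\bot$ and reads on to the next $0$. It then reads $B$. This uses only finite control and consumes exactly one record.

For $\mathsf{Output}(y)$, it erases everything except an encoded copy of $y$. It repeatedly removes the first bit from this copy, shifts the remainder right, and writes that bit unencoded on the vacated square. Finally it erases its markers. ∎

A probe does not reveal which chunk it has read. Nevertheless, many probes determine the whole block, with an error that decreases exponentially in its unknown length.

**Lemma 2.** *There is a probing procedure $\mathsf{Decode}(j,c)$, for integers $j,c\ge1$, that almost surely returns a word. This word equals $w_j$ with probability at least $1-2^{-c(|w_j|+1)}$, and always if $w_j$ is empty.*

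*Proof.* Suppose $w_j$ has $m$ chunks $a_1,\dots,a_m$. The answer to a probe has distribution
$$p(\bot)=2^{-m},\qquad p(a)=\sum_{i:\,a_i=a}2^{-i}.$$
These numbers are multiples of $2^{-m}$, and their finite binary expansions determine $w_j$.

Put $K=32(c+1)(k+3)$. In round $i=0,1,\dots$, make $K8^i$ probes, and stop if at least $\frac34K4^i$ answers are $\bot$. On stopping, round each frequency observed in that round to a nearest multiple of $2^{-i}$. Return the word with $i$ chunks that has this distribution, or the empty word if there is none.

If $m=0$, round $0$ returns the empty word. Suppose that $m\ge1$.

First consider a round $i<m$. Put $d=m-i$ and $M=K4^i$. The number $S$ of answers $\bot$ is binomial with mean $M2^{-d}$. For $z=(5/4)^d$,
$$\mathbb E z^S\le\exp\big(M((5/8)^d-(1/2)^d)\big)\le e^{Md/8}.$$
Since $\frac34\ln\frac54-\frac18>\frac1{32}$ and $4^id\ge m$, Markov's inequality gives
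$$\Pr(S\ge3M/4)\le e^{-Md/32}\le e^{-Km/32}.$$

Now consider a round $i\ge m$. There are fewer than $2^{k+1}$ possible answers. By Hoeffding's inequality, the probability that some frequency deviates from its mean by at least $2^{-i-2}$ is at most
$$2^{k+2}e^{-K2^i/8}.\tag{1}$$
If there is no such deviation, the procedure stops. If moreover $i=m$, it returns $w_j$.

Thus the procedure stops almost surely, and its error probability is at most
$$(m+2^{k+2})e^{-Km/32}\le2^{-c(k+3)m}\le2^{-c(|w_j|+1)}.\qquad∎$$

Each call uses fresh records, so the lemma also holds conditionally on the computation preceding the call.

## 3 Approximate Simulation

A counterfactual formula compares runs on the same random tape. Decoding consumes different amounts of that tape under different interventions, so these runs must be kept synchronized. The records accomplish this, because the sequence $\mathbf B(\mathbf r)=B_1B_2\cdots$ does not depend on the intervention.

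**Theorem 1.** *For every protected model $\mathsf U$ and every $\varepsilon>0$, there is a model $\mathsf T$ such that, for all $\mathbf r$ outside a set of measure at most $\varepsilon$,*
$$\mathsf T,\mathbf r\models\varphi\iff\mathsf U,\mathbf B(\mathbf r)\models\varphi\qquad\text{for all }\varphi\in\mathcal L_{\text{non-prob}}.$$
*In particular, $|\mathbb P_{\mathsf T}(\varphi)-\mathbb P_{\mathsf U}(\varphi)|\le\varepsilon$ for every $\varphi$. If $\mathsf U$ halts almost surely under every intervention, then $\mathsf T\in\mathcal M^\downarrow$.*

*Proof.* By Lemma 1 it suffices to give a probing algorithm. Choose $c\ge1$ with $2^{-c}\le\varepsilon$.

The algorithm simulates $\mathsf U$ in private memory. It maintains guesses for the first $j$ blocks, initially with $j=0$. These describe a guessed intervention on squares $1,\dots,\ell'_j$. When the simulated head passes beyond these squares, including at the start, it obtains another guess from
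$$\mathsf{Decode}(j+1,\;2\ell'_j+c+2).$$

It stores every bit $B_i$ it receives and uses $B_i$ as the $i$th random bit of $\mathsf U$. If that bit has not arrived, it makes extra calls to $\mathsf{Probe}(1)$. When the simulation halts, it outputs the simulated result.

For a tuple $W=(w_1,\dots,w_j)$, consider an intervention beginning with these blocks. Let $E_W$ be the event that the first $j-1$ calls to $\mathsf{Decode}$ are correct, while the $j$th is made and fails to return $w_j$. No later block is probed before this call ends, so $E_W$ depends only on $W$. By Lemma 2,
$$\Pr(E_W)\le2^{-(2\ell_{j-1}+c+2)(|w_j|+1)}\le\varepsilon4^{-\ell_j}.$$

There are $3^{\ell-1}$ tuples whose last free square is $\ell$, since each earlier square is free, fixed at $0$, or fixed at $1$. Hence
$$\Pr\Big(\bigcup_WE_W\Big)\le\varepsilon\sum_{\ell\ge1}3^{\ell-1}4^{-\ell}=\varepsilon.$$
Outside this union, every guess under every intervention is correct. The two machines then agree on all conditionals, and so on all formulas. Since $\mathbf B(\mathbf r)$ is uniformly distributed, the bound on probabilities follows.

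Finally, suppose $\mathsf U$ halts almost surely under every intervention. There are countably many interventions, so almost surely it halts on $\mathbf B(\mathbf r)$ under all of them. Also, every call to $\mathsf{Decode}$ almost surely returns. Empty blocks are always decoded correctly, so even incorrect guesses are consistent with some finite intervention. The simulation therefore halts almost surely. ∎

## 4 Exact Simulation

### 4.1 Interventional Distributions

Let $\sigma=(\sigma_1,\dots,\sigma_j)$ be a nonempty sequence of types. Say that $\alpha$ *matches* $\sigma$ if $\tau(w_i)=\sigma_i$ for all $i\le j$.

**Definition 3.** A family $\mu$ of interventional distributions has *regular floors* if there are a typing $\tau$ and a computably enumerable set $C$ of triples $(\sigma,y,c)$, with $c$ a positive integer, such that:

- **(F1)** if $(\sigma,y,c)\in C$ and $\alpha$ matches $\sigma$, then $\mu_\alpha(y)\ge2^{-c\ell_{|\sigma|}}$;
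- **(F2)** if $\mu_\alpha(y)>0$, then $\alpha$ matches $\sigma$ for some $(\sigma,y,c)\in C$.

In words, the possibility of a result is witnessed by regular properties of finitely many blocks. Whenever these properties hold, its probability is at worst exponentially small in the total length of those blocks.

**Theorem 2.** *Let $\mathsf U$ be a protected model. There is a model $\mathsf T$ with $\mu^{\mathsf T}=\mu^{\mathsf U}$ if and only if $\mu^{\mathsf U}$ has regular floors.*

Every model is a protected model that ignores its work tape, so the theorem covers the interventional distributions of all models.

*Proof.* For necessity, let $\mathsf T$ have $s$ states. Describe the beginning of a visit to a nonempty block by the state, the end at which the visit begins, and whether the block starts at square $1$. A finite visit ends by halting, or by leaving on a given side in a given state.

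For each beginning and ending, consider the words on which such a visit has positive probability. Writes inside a block are ignored, so a two-way nondeterministic finite automaton accepts exactly these words, by guessing the random bits. Such automata accept only regular languages [13,15]. There are finitely many beginnings and endings. We may therefore choose a typing that determines all these possibilities, and also whether the word is empty.

Suppose a visit with a given beginning and ending is possible on $w$. A shortest one repeats no pair of state and position, so it has at most $s|w|$ steps. Its probability is at least $2^{-s|w|}$.

Now take a halting run with result $y$, and choose $j\ge1$ so that it stays within squares $1,\dots,\ell_j$. Split it into visits to blocks and single steps on free squares. Let $e\ge1$ bound the number of these pieces, and let $\sigma$ list the first $j$ types.

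Under any $\alpha'$ matching $\sigma$, each visit can be replaced by one with the same beginning and ending, and the steps on free squares can be repeated unchanged. Random bits are read once, so the conditional probabilities of the pieces multiply. Writing $\ell'_j$ for the $j$th free square of $\alpha'$, we get
$$\mu^{\mathsf T}_{\alpha'}(y)\ge2^{-es\ell'_j}.$$
Let $C$ contain the triples $(\sigma,y,es)$ obtained by enumerating all halting runs under all interventions. Then (F1) and (F2) hold.

For sufficiency, we first show that decoding errors can be cancelled exactly when flipping a coin whose bias is not too extreme.

**Lemma 3.** *Let $j,c\ge1$, and let $h$ be a computable function on $j$-tuples of words such that*
$$b(W)\le h(W)\le1-b(W),\qquad\text{where }b(W)=2^{-c\ell_j}.$$
*There is an almost surely terminating probing procedure that returns heads with probability exactly $h(w_1,\dots,w_j)$. It can be constructed effectively from $j$, $c$ and a program for $h$.*

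*Proof.* We begin by guessing the entire tuple $W$. Put $c'=(c+3)j$. Call $\mathsf{Decode}(i,c')$ for each $i\le j$, and let $x'$ be one plus the greatest length returned. Then call $\mathsf{Decode}(i,c'x')$ for each $i\le j$, and let $W'$ be the resulting tuple.

Let $x$ be one plus the greatest true length, so that $jx\ge\ell_j$. Except with probability $2^{-c'x}$, the first pass decodes a longest block correctly, and then $x'\ge x$. Therefore
$$\Pr(W'\ne W)\le(j+1)2^{-c'x}\le2^{\ell_j}2^{-(c+3)\ell_j}\le b(W)/4.$$

For a bounded function $u$ on tuples, let $(\Pi u)(W)$ be the expectation of $u(W')$ when the true tuple is $W$. Put $E=I-\Pi$. In the supremum norm,
$$|(Eu)(W)|\le\tfrac12b(W)\|u\|,\qquad\text{and so}\qquad\|E\|\le\tfrac12.$$
The series $g=\sum_{i\ge0}E^ih$ thus converges uniformly and satisfies $\Pi g=h$. Moreover,
$$|g(W)-h(W)|\le\tfrac12b(W)\sum_{i\ge0}2^{-i}=b(W).$$
Hence $0\le g\le1$.

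The function $g$ is computable. Indeed, given $W$, we can enumerate finite sequences of probe answers on which the guessing procedure returns, until their total probability is as close to $1$ as desired. This computes $\Pi u$ from any computable $u$ with a known bound. The tail of the series has an explicit geometric bound.

Having guessed $W'$, use the bits $B$ of further probes as the binary digits of a uniform real. Return heads if this real is less than $g(W')$. The comparison terminates almost surely, and heads has probability $(\Pi g)(W)=h(W)$. ∎

Now suppose $\mu=\mu^{\mathsf U}$ has regular floors. We divide its mass into pieces to which Lemma 3 applies.

For $d\ge1$, let $\mu^d_\alpha(y)$ be the probability that $\mathsf U$ halts with result $y$ within $d$ steps. Put $\mu^0_\alpha(y)=0$. These rational numbers increase to $\mu_\alpha(y)$, and $\mu^d_\alpha(y)$ is computable from the first $d+1$ blocks.

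Our probing algorithm enumerates $C$ and uses $\mathsf{Type}$ to test its triples against $\alpha$. For each $y$, it retains the first matching triple $(\sigma_y,y,c_y)$ that it finds. By (F1) and (F2), it finds exactly the results of positive probability. If there are none, it searches forever, as required.

Otherwise, by dovetailing, it produces an infinite list $(y_1,d_1),(y_2,d_2),\dots$ containing, once each, all pairs of a possible result and a positive integer. This list depends only on the types of the blocks.

Write $z_+=\max(z,0)$ and $b_y=2^{-c_y\ell_{|\sigma_y|}}$. For $(y_t,d_t)=(y,d)$, define
$$a_t=(\mu^d_\alpha(y)-b_y)_+-(\mu^{d-1}_\alpha(y)-b_y)_++2^{-d}b_y.$$
Since $\mu_\alpha(y)\ge b_y$, summing over $d$ gives
$$\sum_{t:\,y_t=y}a_t=\mu_\alpha(y),\qquad a_t\ge2^{-d_t}b_{y_t}.\tag{2}$$
Put $R_t=1-\sum_{i<t}a_i$ and $h_t=a_t/R_t$. The $a_t$ are positive and have sum at most $1$, so
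$$h_t\ge a_t,\qquad1-h_t=R_{t+1}/R_t\ge a_{t+1}.\tag{3}$$

At stage $t$, the algorithm computes the list through entry $t+1$. It chooses $j$ greater than every block index queried in doing so, and greater than $d_1,\dots,d_{t+1}$. It then queries the first $j$ types.

Every intervention with these types produces the same initial list and the same retained triples. On tuples with these types, $h_t$ is therefore a computable function, for which the algorithm has a program. Each such tuple begins some intervention, so (2) and (3) hold for all of them. Extend $h_t$ by $1/2$ on the remaining tuples. It satisfies the hypothesis of Lemma 3 with
$$c=\max(d_t+c_{y_t},\;d_{t+1}+c_{y_{t+1}}).$$

The algorithm flips this coin. On heads it outputs $y_t$, and on tails it goes to stage $t+1$. It halts at stage $t$ with probability
$$h_t\prod_{i<t}(1-h_i)=a_t.$$
By (2) its results have distribution $\mu_\alpha$. Lemma 1 converts it into the required model. ∎

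### 4.2 The Case of a Single Effect

The *effect function* of $\mathsf T$ is
$$f_{\mathsf T}(w)=\mathbb P_{\mathsf T}(\langle\alpha_w\rangle X_{|w|+1}).$$
A function is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rational-valued functions. Call $f:\{0,1\}^*\to[0,1]$ *admissible* if it is lower semicomputable, the language $\{w:f(w)>0\}$ is regular, and for some constant $c$ we have $f(w)\ge2^{-c(|w|+1)}$ throughout that language.

**Corollary 1.** *A function $f:\{0,1\}^*\to[0,1]$ is the effect function of*

1. *a model iff $f$ is admissible;*
2. *a model in $\mathcal M^\downarrow$ iff $f$ and $1-f$ are admissible;*
3. *a non-probabilistic model iff $f$ is the indicator of a regular language.*

*Proof.* Enumerating halting runs shows that $f_{\mathsf T}$ is lower semicomputable. Take regular floors for $\mu^{\mathsf T}$. Under $\alpha_w$, the first block is $w$ and all others are empty, so $\ell_j=|w|+j\le j(|w|+1)$.

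If $f_{\mathsf T}(w)>0$, (F2) supplies a matching triple whose result begins with $1$. It matches every $\alpha_{w'}$ with $\tau(w')=\tau(w)$. Thus the support is a union of type classes. Choosing one triple for each of these finitely many classes gives the exponential bound. For $\mathsf T\in\mathcal M^\downarrow$, the same argument applies to $1-f_{\mathsf T}$, using results that begin with $0$.

Conversely, let $f$ be admissible. A protected model can read the first block $w$, and search for a proof that a uniform random real is less than $f(w)$. On finding one, it writes $1$ on the first free square and halts. Its distributions have regular floors, with the automaton for the support as typing and with $C$ finite. Theorem 2 gives (1).

If $1-f$ is admissible too, then $f$ is computable. The protected model can now also halt, writing nothing, when the real exceeds $f(w)$. Use the product of the two support automata as typing. Theorem 2 preserves total mass under every intervention, which gives (2).

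In (3), necessity follows from (1). For sufficiency, run the automaton on the first block and write its verdict. ∎

Without interventions, randomness cannot produce an uncomputable object with positive probability [2]. Under interventions, it can produce with high probability a fixed behavior that no non-probabilistic model has.

**Corollary 2.** *Let $L\subseteq\{0,1\}^*$.*

1. *$\Gamma_L$ holds in some non-probabilistic model iff it has probability $1$ in some model, iff $L$ is regular.*
2. *$\Gamma_L$ has positive probability in some model iff, for every $\varepsilon>0$, it has probability at least $1-\varepsilon$ in some model in $\mathcal M^\downarrow$, iff $L$ is decidable.*
3. *Suppose $L$ is decidable and nonregular. For each integer $c\ge1$, some model has error $1-\mathbb P_{\mathsf T}(\gamma_w)\le2^{-c(|w|+1)}$ for all $w$. For each model, there is a $c$ such that the error is at least $2^{-c(|w|+1)}$ for infinitely many $w$.*

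*Proof.* Part (1) follows from Corollary 1 and the automaton construction in its proof.

For (2), if $L$ is decidable, an always-halting protected model satisfies $\Gamma_L$, and Theorem 1 applies. For the converse we use the standard majority argument (cf. [2]). By the Lebesgue density theorem, some finite prefix of random bits gives $\Gamma_L$ conditional probability greater than $1/2$. To decide $w$, enumerate the runs under $\alpha_w$ on tapes with this prefix, until one value of $X_{|w|+1}$ has conditional probability greater than $1/2$.

For (3), apply Corollary 1(2) to the function equal to $1-2^{-c(|w|+1)}$ on $L$ and $2^{-c(|w|+1)}$ elsewhere. Conversely, the support of $f_{\mathsf T}$ is regular, so it differs from $L$ on infinitely many words. On each of them the error is either $1$ or at least the nonzero value $f_{\mathsf T}(w)$. ∎

**Example 1.** Exact agreement on counterfactuals can be impossible even when Theorem 2 applies. Let $L$ be decidable, nonregular, and contain the empty word. Let $\mathsf U$ read the first block $w$ and a random bit $B$. It writes $B$ on the first free square if $w\in L$, and $1-B$ otherwise. A model that simply writes a fair bit has the same interventional distributions.

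Suppose a model $\mathsf T$ agreed with $\mathsf U$ on all probabilities. Writing $\langle\rangle$ for the empty intervention, we would have
$$\mathbb P_{\mathsf T}(\langle\rangle X_1)=\tfrac12,\qquad\mathbb P_{\mathsf T}(\langle\rangle X_1\land\lnot\gamma_w)=0\quad\text{for all }w.$$
Some finite prefix of random bits forces $\langle\rangle X_1$. Building that prefix into the finite control gives a model in which $\Gamma_L$ has probability $1$, contradicting Corollary 2(1).

## 5 Computational Complexity

Our decoding procedure takes exponential time. This cannot be avoided, even when each variable has at most one parent. The *copy language* consists of the words of odd length whose middle letter is $1$. For $|w|=2i-1$, its formula $\gamma_w$ says that $X_{2i}$ takes the value imposed on $X_i$.

**Theorem 3.** *Let $L$ be the copy language, and let $\mathsf T$ be a model with $s$ states.*

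1. *Suppose that for all $|w|<4m$ we have $\mathbb P_{\mathsf T}(\gamma_w)\ge2/3$, with expected running time at most $t$ under $\alpha_w$, where $t\ge1$. Then*
$$\lceil50(s+2)t\rceil^{(s+2)^2}\ge2^m.$$
*Hence a fixed model with this accuracy on all words needs worst-case expected time $2^{\Omega(n)}$ on words of length at most $n$.*
2. *If $\mathbb P_{\mathsf T}(\gamma_w)=1$ for all $|w|<4m$, then $(s+2)^2\ge m$, whatever the running time.*
3. *For every $\delta>0$, some model in $\mathcal M^\downarrow$ gives every $\gamma_w$ probability at least $2/3$, in expected time $O(2^{\delta|w|})$ under $\alpha_w$.*

*Proof.* Consider the $2^m$ words $u\in0^m\{0,1\}^m$, fixed on the first $2m$ squares. A visit to these squares begins at the start of the run, or from the right in one of $s$ states. It has $s+2$ possible outcomes: leaving in a given state, halting, or continuing forever. Let $p(u)$ list the probabilities of all outcomes for all beginnings. It has at most $D=(s+2)^2$ coordinates.

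Distinct words $u,u'$ differ at some position $i$ with $m<i\le2m$. Put $v=0^{2i-1-2m}$. Then $uv$ and $u'v$ have length less than $4m$, and exactly one lies in $L$. Under the hypothesis of (1), therefore,
$$|f_{\mathsf T}(uv)-f_{\mathsf T}(u'v)|\ge1/3.\tag{4}$$

Put $N=\lceil50(s+2)t\rceil$ and suppose $N^D<2^m$. Dividing each coordinate into $N$ intervals, we find $u\ne u'$ whose vectors differ by at most $1/N$ in every coordinate. Corresponding visits can then be coupled to have the same outcome, except with probability
$$\frac{s+2}{2N}\le\frac1{100t}.$$

Couple the runs under $\alpha_{uv}$ and $\alpha_{u'v}$ in this way, giving them identical random bits outside the first $2m$ squares. With probability at least $9/10$, the first run halts within $10t$ steps, and hence makes at most $10t$ visits. The probability of a disagreement among the first $\lfloor10t\rfloor$ visits is at most $1/10$. So with probability at least $4/5$, both runs halt with the same result. This contradicts (4) and proves (1).

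For (2), if $D<m$, two of the vectors $p(u),p(u')$ have the same zero coordinates. Replacing visits as in Theorem 2 shows that $f_{\mathsf T}(uv)>0$ iff $f_{\mathsf T}(u'v)>0$. But one of these values is $1$ and the other is $0$.

For (3), choose the chunk length $k>3/\delta$. Run $\mathsf{Decode}(1,2)$ and write whether the returned word lies in $L$. The error is at most $1/4$. Under $\alpha_w$ with $|w|=n$, a probe takes expected time $O(n+1)$. Round $i$ uses $O(8^i)$ probes and a fixed number of counters of $O(i+1)$ bits. The rounds through $\lceil n/k\rceil$ thus take expected time $8^{n/k}\operatorname{poly}(n)$. By the probability bound (1) in Lemma 2, later rounds contribute only $\operatorname{poly}(n)$. ∎

Nonregularity alone does not force a large running time.

**Proposition 1.** *Let $L$ consist of the words with more $1$s than $0$s. Some model in $\mathcal M^\downarrow$ gives every $\gamma_w$ probability at least $2/3$, in expected time polynomial in $|w|$ under $\alpha_w$.*

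*Proof.* Let the first block be $w$, of length $n$. For $A\subseteq\{0,1\}$, let $n_A$ count its letters in $A$. Number these letters $1,\dots,n_A$ from right to left. Give the first free square the number $0$, and the left boundary of the tape the number $n_A+1$.

Using finite control, the head can perform a simple random walk on these positions, from $1$ until it reaches $0$ or $n_A+1$, and then return to the free square. It reaches $n_A+1$ with probability $1/(n_A+1)$. Call this a successful *trial*. A trial takes expected time $O((n+1)^2)$, and its outcome can be recorded on the free squares.

With $A=\{0,1\}$, count the trials $Z$ through the first success, and put $N=10Z$. Then $N\ge n+1$ with probability at least $9/10$.

Next make $100N^4$ trials for each of $A=\{0\}$ and $A=\{1\}$. By Chebyshev's inequality, each success frequency is within $1/(2N^2)$ of its mean with probability at least $99/100$. The numbers $1,\frac12,\dots,\frac1N$ are more than $1/N^2$ apart. Rounding to the nearest one therefore recovers both letter counts with probability at least $0.88$, and the model writes the result of comparing them.

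Every fixed moment of $Z$ is polynomial in $n$, so the expected running time is polynomial. ∎

Finally, we determine how much protected memory removes the obstructions.

**Proposition 2.**

1. *Every protected model can be simulated exactly, under every intervention and on every random tape, using $O(\log(n+2))$ work squares, where $n$ is the length of the longest block.*
2. *The same exact simulation needs no work tape if the random tape is two-way and its first square is recognizable.*
3. *Let $L$ be the copy language. Suppose a protected model gives every $\gamma_w$ probability $1$, or gives every $\gamma_w$ probability at least $2/3$ in polynomial expected time. Then it uses $\Omega(\log n)$ work squares on some run under some $\alpha_w$ with $|w|\le n$.*

*Proof.* With a protected counter, a machine can read the $i$th letter of a block. It loads $i$, traverses the block while decrementing, and reports the letter reached or the end of the block. Trying $i=1,2,\dots$ recovers the block exactly, with counter values at most $n+1$. Use this in place of $\mathsf{Decode}$ in Theorem 1, and pass the random bits directly to the simulated machine. All other storage is on the free squares. This proves (1).

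For (2), use the position of the random-tape head as the counter. To supply the $i$th random bit, rewind and advance to square $i$, keeping count on the free squares.

For (3), suppose all these runs use at most $S$ work squares. Absorbing the work tape into the finite control gives a model with $s=2^{O(S+1)}$ states that behaves identically on them. Apply Theorem 3 with $m=\lfloor n/4\rfloor$. In either case $s\ge n^{1/3}$ for large $n$, so $S=\Omega(\log n)$. ∎

Thus the transfer from probabilistic to non-probabilistic models in [6, Lemma 1] fails for decidable sets of formulas under both conventions for the random tape. With rewinding, $\Gamma_L$ can hold on every random tape whenever $L$ is decidable, while a non-probabilistic model still requires $L$ to be regular.

## 6 Conclusion and Future Work

We have characterized the interventional distributions of one-tape simulation models with read-once randomness. These models approximate all counterfactual probabilities of any machine with a work tape. In general, however, they cannot attain those probabilities exactly, and approximation can take exponential time.

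Exact realizability of joint counterfactual distributions remains open. Example 1 shows that regular floors do not suffice. A characterization would have to account for several runs consuming the same random tape at different rates.

A second question is which dependencies can be simulated with bounded error in polynomial expected time. Majority can be and copying cannot, but we have no characterization of this class.

Finally, our lower bounds use long intervals of fixed squares, across which a single head carries only finitely many states. It would be interesting to find the corresponding results for other memory structures, such as the trees built by recursive programs.

## References

1. Adleman, L.M., DeMarrais, J., Huang, M.-D.A.: Quantum computability. SIAM J. Comput. 26(5) (1997)
2. de Leeuw, K., Moore, E.F., Shannon, C.E., Shapiro, N.: Computability by probabilistic machines. In: Automata Studies. Princeton University Press (1956)
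3. Dwork, C., Stockmeyer, L.: A time complexity gap for two-way probabilistic finite-state automata. SIAM J. Comput. 19(6) (1990)
4. Dwork, C., Stockmeyer, L.: Finite state verifiers I: The power of interaction. J. ACM 39(4) (1992)
5. Freivalds, R.: Probabilistic two-way machines. In: Proc. MFCS (1981)
6. Ibeling, D.: Causal modeling with probabilistic simulation models. In: Proc. PLP (2018). arXiv:1807.11139
7. Ibeling, D., Icard, T.: On the conditional logic of simulation models. In: Proc. IJCAI (2018). arXiv:1805.02859
8. Ibeling, D., Icard, T.: On open-universe causal reasoning. In: Proc. UAI (2019). arXiv:1907.02170
9. Ibeling, D., Icard, T.: Probabilistic reasoning across the causal hierarchy. In: Proc. AAAI (2020). arXiv:2001.02889
10. Icard, T.: From programs to causal models. In: Proc. 21st Amsterdam Colloquium (2017)
11. Keane, M.S., O'Brien, G.L.: A Bernoulli factory. ACM Trans. Model. Comput. Simul. 4(2) (1994)
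12. Rabin, M.O.: Probabilistic automata. Information and Control 6(3) (1963)
13. Shepherdson, J.C.: The reduction of two-way automata to one-way automata. IBM J. Res. Dev. 3(2) (1959)
14. Sipser, M.: Introduction to the Theory of Computation, 3rd edn., Chapter 3. Cengage (2013)
15. Vardi, M.Y.: A note on the reduction of two-way automata to one-way automata. Inf. Process. Lett. 30(5) (1989)
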